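# Adaptive estimation of an unbounded distribution density in the basis of Jacobi polynomials

Claude

*Autonomous unpublished manuscript*

Rudzkis and Radavičius constructed an adaptive, locally asymptotically minimax estimator for densities that are bounded by a given constant and whose Jacobi series have prescribed remainders. Their asymptotic risk does not involve the constant, and we ask whether the bound can be deleted. We show that their formula survives if and only if an explicit series converges, and we find the order of the risk in all cases. At the critical smoothness the risk acquires a logarithmic factor, with an explicit exact constant. On the power scale, one estimator is asymptotically minimax at and above the critical smoothness. Below it this estimator keeps the optimal rate, but no estimator can adapt with the exact constant, even to the radius of the class.

*Key words and phrases:* adaptive estimation, locally minimax estimation, Jacobi polynomials, unbounded densities, mean-square losses.

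**1. Introduction.** The prior information behind a minimax density estimator usually has two parts: a smoothness condition and an upper bound for the density. When the bound appears neither in the estimator nor in the asymptotics of the risk, it is tempting to regard it as a convenience of the proof. We examine a case of this kind and determine when that view is correct.

Fix $\beta\ge\gamma\ge-\frac12$ with $\beta>0$ (for $\beta\le 0$ see Remark 1). Functions of $x=\cos\theta\in[-1,1]$ are identified with even periodic functions of $\theta$. On $0\le\theta\le\pi$, the normalized Jacobi measure with exponents $\beta,\gamma$ and the arcsine law are
$$d\mu=w\,d\theta,\quad w=B_0^{-1}\sin^{2\beta+1}\tfrac\theta2\,\cos^{2\gamma+1}\tfrac\theta2,\qquad d\sigma=\frac{d\theta}{\pi},$$
where $B_0=B(\beta+1,\gamma+1)$. Let $\|\cdot\|$ be the norm of $L_2(\mu)$ and $u_0=1,u_1,\dots$ the orthonormal polynomials. Write $c_j=c_j(f)$ for the Fourier coefficients of $f$, and put $(f)_k=\sum_{j\le k}c_ju_j$ and $E_k(f)=\|f-(f)_{k-1}\|$.

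We observe independent $X_1,\dots,X_N$ with a distribution density (d.d.) $f$ with respect to $\mu$. For a set $V$ of d.d.'s let
$$\delta(\hat f,V)=\sup_{f\in V}\mathbf E\|\hat f-f\|^2,\qquad \delta(V)=\inf_{\hat f}\delta(\hat f,V).$$

**Definition 1.** An estimator $\hat f$ is *asymptotically minimax* on $V$ if $\delta(\hat f,V)\sim\delta(V)$ as $N\to\infty$. It is *adaptive* for a family of sets if it is asymptotically minimax on each of them.

Given a sequence $b=\{b_k\}_1^\infty$ and $\varepsilon_N\to0$, put
$$V_b=\{f\text{ a d.d.}:\ E_k^2(f)\le b_k,\ k\ge1\},\qquad V_{g,b}=\{f\in V_b:\ \|f-g\|^2\le\varepsilon_N\}.\tag{1}$$
The interior $V_b^\circ$ consists of those $g$ for which $1+\lambda(g-1)\in V_b$ with some $\lambda>1$ and $\|g-(g)_k\|_\infty\to0$. Adding the condition $f\le C_1$ gives the sets $W_b$, $W_{g,b}$, $W_b^\circ$ of Rudzkis and Radavičius [16].

Exact asymptotics of the mean-square risk go back to Pinsker [13] and, for densities, to Efromovich and Pinsker [8]. For classes defined through the Fourier transform, adaptive estimators are available [15], and they need no bound on the density at any positive smoothness [7]. On the other hand, Birgé [2] showed by examples that in general models the $L_2$-risk must depend on $\|f\|_\infty$. Upper bounds for the rates on spaces that include the Jacobi interval are given in [5]. The classical failures of adaptation concern pointwise and sup-norm losses [11].

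The closest works are [14] and [16]. They show that $\delta(W_{g,b})$ depends asymptotically on $g$ only through
$$a_g=\int g\,d\sigma,$$
and [16] attains this risk adaptively. The constant $C_1$ does not enter the answer. However, $\sigma$ gives far more weight to the endpoint $x=1$ than $\mu$ does, so a high narrow peak there can be small in $L_2(\mu)$ and still change $a_f$. We determine the effect of such peaks on the rate, on the exact constant, and on the existence of adaptive estimators. Section 2 states the results and Section 3 proves them.

**General notation.** The letters $C,c$ denote positive constants, which may depend on $\beta,\gamma,b,g$ but not on $N$ or $f$. The signs $\sim$ and $\asymp$ mean asymptotic equivalence and equality of orders. A sum $\sum'$ runs over the powers of two $k=1,2,4,\dots$. We fix an integer $\ell\ge\beta+2$ and always take $N$ large enough.

**2. Main results.** As in [16], let $\mathcal B$ be the set of positive nonincreasing sequences with
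$$\lim_{n\to\infty}\sup_k b_{kn}/b_k=0.\tag{2}$$
Iteration of (2) gives, for some $\zeta>0$,
$$b_n\le C(k/n)^\zeta b_k,\qquad n\ge k.\tag{3}$$
Let $\underline b$ be the greatest convex minorant of $b$ and $s_j=\underline b_j-\underline b_{j+1}$. For small $v>0$ put
$$\Delta(v)=\sum_{j\ge1}\frac{vs_j}{v+s_j},\qquad M(v)=\max\{k:\ b_k\ge kv\}.\tag{4}$$
Throughout we assume $\Delta(1/N)=o(\varepsilon_N)$. According to [16, Theorem 1], if $b\in\mathcal B$, $b_k=o(k^{-2\beta-1}/\ln k)$ and $g\in W_b^\circ$, then
$$\delta(W_{g,b})\sim\Delta(a_g/N).\tag{5}$$
Without the bound $C_1$, the validity of (5) is decided by the sums
$$A_n=\sum_{k=1}^n k^{\beta-1}\sqrt{b_k}.$$

**Theorem 1.** *Let $b\in\mathcal B$ and $g\in V_b^\circ$.*

*(a) If $A_\infty<\infty$, then $a^*=\sup_{f\in V_b}a_f$ is finite and*
$$\delta(V_{g,b})\sim\Delta(a_g/N),\qquad \delta(V_b)\sim\Delta(a^*/N).$$

*(b) If $A_\infty=\infty$, then $\delta(V_{g,b})/\Delta(a_g/N)\to\infty$ whenever $\varepsilon_N\to0$ slowly enough.*

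**Theorem 2.** *For every $b\in\mathcal B$,*
$$\delta(V_b)\asymp\frac{LA_L}{N},\qquad L=\max\{k:\ b_k\ge kA_k/N\}.$$

Now consider the power scale $b_k=Qk^{-2\nu}$, where $Q,\nu>0$. Here
$$\Delta(v)\sim\frac{\pi/p}{\sin(\pi/p)}\,(2\nu Q)^{1/p}\,v^{2\nu/p},\qquad p=2\nu+1.\tag{6}$$
Theorem 1(a) covers $\nu>\beta$. For $\nu<\beta$, Theorem 2 gives the slower rate $N^{-2\nu/(\nu+\beta+1)}$. In the critical case the least favourable densities have a truncated pole of the form $1/\theta$, and the risk can be found exactly. Put $d=1$ if $\gamma<\beta$ and $d=2$ if $\gamma=\beta$.

**Theorem 3.** *If $b_k=Qk^{-2\beta}$, then $\delta(V_b)\sim\Delta(a_N/N)$, where*
$$a_N=\frac{\varkappa\ln N}{2\beta+1},\qquad \varkappa=\frac{2}{\Gamma(\beta+\frac12)}\sqrt{\frac{d\beta B_0Q}{\pi}}.$$

**Theorem 4.** *There is an estimator $f^*$, independent of $Q$, $\nu$ and $g$, with the following properties for $b_k=Qk^{-2\nu}$.*

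*(a) If $\nu\ge\beta$, it is asymptotically minimax on $V_b$. If $\nu>\beta$, it is also asymptotically minimax on every $V_{g,b}$, $g\in V_b^\circ$.*

*(b) If $\nu<\beta$, then $\delta(f^*,V_b)\asymp\delta(V_b)$.*

The loss of a constant factor in (b) cannot be avoided.

**Theorem 5.** *Let $b_k=Qk^{-2\nu}$ with $\nu<\beta$. There are $c,T_0>0$ such that every estimator $\hat f$ which is asymptotically minimax on $V_b$ satisfies*
$$\liminf_{N\to\infty}\frac{\delta(\hat f,V_{Tb})}{\delta(V_{Tb})}\ge c\,T^{\nu/(\nu+\beta+1)}\qquad\text{for all }T\ge T_0.$$

**Corollary 1.** *For a given $\nu$, an adaptive estimator for the family $\{V_b:\ b_k=Qk^{-2\nu},\ Q>0\}$ exists if and only if $\nu\ge\beta$.*

We do not find the exact constant for $\nu<\beta$, and we prove adaptivity only on the power scale.

**Remark 1.** If $-\frac12\le\gamma\le\beta\le0$, which includes the Chebyshev and Legendre cases, the conclusion of Theorem 1(a) holds for all $b\in\mathcal B$. Indeed, the estimates (10) below then hold with any positive number in place of $\beta$. By (3), this number can be taken so small that the series converges.

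**Remark 2.** For $\beta=\gamma=D/2-1$, the set $V_b$ consists of rotationally symmetric densities on the sphere $S^D$. The one-dimensional rate, which corresponds to the dimension of the quotient space (cf. [18]), holds uniformly on $V_b$ only for $\nu>D/2-1$. Below this value the rate is $N^{-4\nu/(2\nu+D)}$, the square of the usual $D$-dimensional rate.

**Construction of the adaptive estimator.** Put $\tau_N=1/\ln\ln N$ and $n_*=N^{1/(2\beta+1)}$. Divide $1,2,\dots$ into consecutive blocks $\Pi$, ending with the one that contains $N$. A block starting at $n=n_\Pi$ has length $\lceil\tau_Nn\rceil$ if $n\le n_*$, and length $n$ otherwise. With $\hat c_j=N^{-1}\sum_tu_j(X_t)$, define
$$U_\Pi=\frac1{N^2}\sum_{j\in\Pi}\sum_{s\ne t}u_j(X_s)u_j(X_t),\qquad \rho_\Pi=\frac1{N^2}\Big\|\sum_{j\in\Pi}u_j^2\Big\|_\infty+\frac{\tau_N|\Pi|}{N},$$
$$\hat R_\Pi=\rho_\Pi+\frac1{N^2}\sum_{j\in\Pi}\sum_tu_j^2(X_t),\qquad f^*=1+\sum_\Pi\frac{U_\Pi^+}{U_\Pi^++\hat R_\Pi}\sum_{j\in\Pi}\hat c_ju_j.\tag{7}$$
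Blockwise shrinkage with slowly growing blocks is classical [4], [7], [15]. The unbiased estimates of $c_j^2$ are those of [16], and shrinkage by an empirical variance appears in [12]. The first term of $\rho_\Pi$ acts as one extra observation at the worst point. It allows us to work with second moments only.

**3. Proof.**

**3.1. Auxiliary results.** We use freely the inequalities of Bernstein, Nikolskii and Jackson for trigonometric polynomials [6]. From [17, (4.1.1), (4.3.3), (7.32.5) and Theorem 8.21.13] we have, uniformly in $j\ge1$ and $\theta$,
$$u_j^2\le C(\theta+j^{-1})^{-2\beta-1}(\pi-\theta+j^{-1})^{-2\gamma-1},\qquad u_j^2\big|_{\theta=0}\asymp j^{2\beta+1},\tag{8}$$
$$\pi wu_j^2=1+\cos\big((2j+\beta+\gamma+1)\theta-(\beta+\tfrac12)\pi\big)+O\big(1\wedge(j\sin\theta)^{-1}\big).\tag{9}$$
By (8) and the definition of $w$,
$$wu_j^2\le C,\qquad u_j^2\le C\Big(j\wedge\frac1{\sin\theta}\Big)^{2\beta+1},\qquad w\ge c\sin^{2\beta+1}\theta.\tag{10}$$

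**Lemma 1.** *For $j,k\ge1$ and a polynomial $p$ of degree at most $2k$,*
$$\int|p|\,d\sigma\le Ck^\beta\|p\|,\qquad \|pu_j\|\le C(j\wedge k)^{\beta+1/2}\|p\|,\tag{11}$$
$$\Big|\int pu_j^2\,d\mu-\int p\,d\sigma\Big|\le C\sqrt{k/j}\int|p|\,d\sigma\qquad(k\le j).\tag{12}$$

*Proof.* By (10), $\|p\|_\infty\le Ck^{\beta+1}\|p\|$. Use this where $\sin\theta<1/k$, and elsewhere use the lower bound for $w$ and the Cauchy–Schwarz inequality. We get the first inequality in (11), and in the same way $\int p^2d\sigma\le Ck^{2\beta+1}\|p\|^2$. Together with (10), the latter gives the second inequality.

For (12), insert (9). After integration by parts the cosine contributes at most
$$Cj^{-1}\Big(\|p\|_\infty+\int|dp/d\theta|\,d\sigma\Big)\le C(k/j)\int|p|\,d\sigma.$$
The remainder contributes at most $Cj^{-1/2}(\int p^2d\sigma)^{1/2}\le C\sqrt{k/j}\int|p|\,d\sigma$. ∎

Write $f\in V_b$ as $f=1+\sum'f_{[k]}$, where $f_{[k]}=\sum_{k\le j<2k}c_ju_j$. Put $\alpha_k=k^\beta\sqrt{b_k}$. Then
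$$\alpha_{2k}\le2^\beta\alpha_k,\qquad A_n\asymp{\sum_{k\le n}}'\alpha_k,\qquad \int|f_{[k]}|\,d\sigma\le C\alpha_k.$$
Since $f_{[k]}$ is orthogonal to $u_j^2$ for $k>2j$, Lemma 1 yields
$$e_j(f):=\int u_j^2f\,d\mu=1+{\sum_{k\le j}}'\int f_{[k]}\,d\sigma+O\Big({\sum_{k\le j}}'\sqrt{k/j}\;\alpha_k\Big)\le CA_j.\tag{13}$$
On the power scale, (11) and the triangle inequality also give
$$\|u_jf\|^2\le C\big(j^{2\beta+1}b_j+\ln^2 2j\big).\tag{14}$$

For $0<r\le2\beta+1$, let $S_r=\sin^{-r}\frac\theta2$ if $d=1$, and $S_r=\sin^{-r}\frac\theta2+\cos^{-r}\frac\theta2$ if $d=2$. Then $c_j(S_r)=0$ unless $d$ divides $j$. For multiples of $d$, Rodrigues' formula gives
$$c_j(S_r)=\frac{d\,\Gamma(j+\frac r2)\,B(\beta+1-\frac r2,\gamma+j+1)}{\Gamma(\frac r2)\,j!\,B_0\|P_j\|}\sim d\sqrt{\frac2{B_0}}\,\frac{\Gamma(\beta+1-\frac r2)}{\Gamma(\frac r2)}\,j^{\,r-\beta-3/2}.\tag{15}$$
Here $P_j$ is the Jacobi polynomial in the standard normalization, so that $\|P_j\|^2\sim1/(2jB_0)$.

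**Lemma 2.** *If $b_k=Qk^{-2\beta}$, then $\sup_{f\in V_b}e_j(f)\le(\varkappa+o(1))\ln j$ as $j\to\infty$.*

*Proof.* The continuous function $1-B_0wS_{2\beta+1}$ vanishes at $\theta=0$, and also at $\theta=\pi$ if $d=2$. Near these points we use $\int|f_{[k]}|\,d\sigma\le C$. Outside any fixed neighbourhood of them, the proof of (11) works with an exponent smaller than $\beta$, by (8). Therefore
$$\int f_{[k]}\,d\sigma=\frac{B_0}\pi\int f_{[k]}S_{2\beta+1}\,d\mu+o(1),\qquad k\to\infty,$$
uniformly on $V_b$. By (13), for some $n\in(j,2j]$,
$$e_j(f)=\frac{B_0}{\pi}\sum_{1\le i<n}c_i(f)\,c_i(S_{2\beta+1})+o(\ln j).$$
Summation by parts and (15) give, respectively,
$$\sum_{1\le i<n}i^{2\beta}c_i^2(f)\le(2\beta Q+o(1))\ln n,\qquad \sum_{1\le i<n}i^{-2\beta}c_i^2(S_{2\beta+1})\sim\frac{2\pi d\ln n}{B_0\Gamma^2(\beta+\frac12)}.$$
Apply the Cauchy–Schwarz inequality. ∎

Let $\omega_j=s_j/(s_j+v)$. The sequence $(1-\omega_j)^2$ is nondecreasing, and it increases only at indices where $\underline b_j=b_j$. Also $\underline b_1=b_1$. Summation by parts therefore gives
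$$\sum_j\big[(1-\omega_j)^2y_j+v\omega_j^2\big]\le\Delta(v)\quad\text{if } y_j\ge0\text{ and }\sum_{j\ge k}y_j\le b_k\text{ for all }k.\tag{16}$$
Let $M=M(v)$. Taking $y_j=v$ for $j\le M$ and $y_j=0$ otherwise, and noting that $\Delta(v)\le Mv+b_{M+1}$, we obtain
$$Mv/2\le\Delta(v)\le3Mv.\tag{17}$$

The lower bounds use random perturbations
$$h_z=\phi Z,\qquad Z=\sum_{j\in I}\sqrt{t_j}\,z_ju_j.$$
Here $\phi\ne0$ is a polynomial, $I$ is a finite set of integers greater than $\deg\phi$, $t_j>0$, and $z$ is a standard Gaussian vector. Thus $\int h_z\,d\mu=0$. The factor $\phi$ makes the prior variance follow the local noise level, an idea used for regression in [9]. The next lemma is a form of the van Trees inequality [10].

**Lemma 3.** *Let $V\subset V_b$ and $\mathbf P\{z\in G\}\ge1-\eta>0$. Suppose that $f_0+h_z\in V$ and $f_0+h_z\ge Nv\phi^2$ whenever $\operatorname{dist}(z,G)\le1$. Then*
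$$\delta(V)\ge\frac{1-\eta}{(1+2\sqrt\eta)^2}\,\Sigma,\qquad \Sigma=\sum_{j\in I}\|\phi u_j\|^2\frac{vt_j}{v+t_j}.$$

*Proof.* Since $V$ is bounded, so is $G$, and we may assume $\|\hat f\|$ bounded. Put $\chi=(1-\operatorname{dist}(z,G))^+$ and give $z$ the prior density proportional to $\chi^2e^{-|z|^2/2}$. Let $p$ be the joint density of $z$ and the sample, and set
$$y_j=\frac{v\sqrt{t_j}}{v+t_j}\,\phi u_j,\qquad Y=\sum_jy_j\,\frac{\partial\ln p}{\partial z_j}.$$
Integration by parts gives $\mathbf E\langle\hat f-f_0-h_z,Y\rangle=\Sigma$.

The likelihood and the prior contribute orthogonal parts to $Y$. Since $f_0+h_z\ge Nv\phi^2$, the Fisher information of the sample is at most $\operatorname{diag}(t_j/v)$. So the first part has mean square at most $\sum\|y_j\|^2t_j/v$.

The second part is $\sum y_j(-z_j+2\partial_j\chi/\chi)$. We have $|\nabla\chi|\le1$, and $\nabla\chi=0$ almost everywhere on $G$. Hence its mean square is at most $(1+2\sqrt\eta)^2(1-\eta)^{-1}\sum\|y_j\|^2$. Finally, $\sum\|y_j\|^2(1+t_j/v)=\Sigma$, and the Cauchy–Schwarz inequality proves the claim. ∎

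To pass from $G$ to its unit neighbourhood, we shall use the fact that the Lipschitz constant of a seminorm of $z$ is at most twice its Gaussian mean.

**Lemma 4.** *If $I\subset[1,n]$, $t_j\le t$ and $0\le r<\beta+\frac12$, then*
$$\mathbf E\sup_\theta\,(1+n|\sin\theta|)^r|Z|\le C_r\sqrt t\,n^{\beta+1}.$$

*Proof.* Put $\Lambda=1+n|\sin\theta|$, so that $\Lambda(\theta)\le\Lambda(\theta-y)(1+n|y|)$. The polynomial $Z$ is reproduced by convolution with a smooth de la Vallée Poussin kernel, which is bounded by $C_rn(1+n|y|)^{-r-2}$ for $|y|\le\pi$. By Jensen's inequality, for $p\ge1$,
$$\sup(\Lambda^r|Z|)^p\le C_{r,p}\,n\int_0^\pi(\Lambda^r|Z|)^p\,d\theta.$$
By (10), $\mathbf EZ^2\le Ctn^{2\beta+2}\Lambda^{-2\beta-1}$. Take expectations, with $p(\beta+\frac12-r)>1$. ∎

**Proposition 1.** *Let $b\in\mathcal B$, $v=v(N)\to0$, $M=M(v)$ and $T_N\to\infty$. Fix $0<\eta<\frac1{10}$ and $\lambda_0<1$. Suppose that a positive d.d. $f_0$ and a polynomial $\phi$, both depending on $N$, satisfy:*

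*(P1) $\deg\phi=o(M)$, $\ Nv\phi^2\le f_0$, $\ \int\phi^2d\sigma\le1$;*

*(P2) $E_k(f_0)\le\lambda_0\sqrt{b_k}$ for all $k$, and $E_k(f_0)\le\eta\sqrt{b_k}$ if $b_k\le T_NMv$;*

*(P3) $\sqrt v\,M^{\beta+1}\sup|\phi|f_0^{-1}(1+M\sin\theta)^{-r}\to0$ for some $r\in[0,\beta+\frac12)$.*

*Then, for $V=\{f\in V_b:\|f-f_0\|^2\le T_NMv\}$ and an absolute constant $C$,*
$$\delta(V)\ge\Big(\int\phi^2d\sigma-C\eta-o(1)\Big)\Delta(v).$$

*Proof.* Let $m=\lceil\eta M\rceil$. For a large fixed $K$ take
$$I=\{j>m:\ s_{j+3m}\ge v/K\},\qquad t_j=(1-2\eta)^2(s_{j+3m}\wedge Kv).$$
By (17), $\max I\le CKM$. The numbers $s_j<v/K$ have sum at most $Mv/\sqrt K+b_{\lceil\sqrt KM\rceil}$. So, by (3) and (17), $K$ can be chosen to give
$$\sum_{j\in I}\frac{vt_j}{v+t_j}\ge(1-C\eta)\Delta(v).$$
By (12), $\|\phi u_j\|^2=(1+o(1))\int\phi^2d\sigma$ uniformly in $j\in I$.

For $i\ge0$, let $h^{(i)}$ be the part of $h_z$ with $j>im$. Only a bounded number of these parts are nonzero, and for each nonzero one
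$$\mathbf E\|h^{(i)}\|^2\le(1+o(1))(1-2\eta)^2b_{(i+2)m},\qquad b_{(i+2)m}\ge mv/K.$$
Nikolskii's inequality gives $\|\phi\|_\infty^2=o(M)$. Hence $\|h^{(i)}\|$ has Lipschitz constant $o(\sqrt{Mv})$ in $z$, and by the Gaussian Poincaré inequality its variance is $o(Mv)$. Lemma 4 and (P3) give $\mathbf E\sup|h_z|/f_0\to0$. Thus there is a set $G$, of probability tending to one, in whose unit neighbourhood
$$\|h^{(i)}\|\le(1-\eta)\sqrt{b_{(i+2)m}}\ \text{ for all }i,\qquad\|h_z\|^2\le C_KMv,\qquad|h_z|\le\eta f_0.$$

Given $k$, take the least $i\ge0$ with $k\le(i+2)m$. Then $\deg(h_z-h^{(i)})<k$, so $E_k(h_z)\le(1-\eta)\sqrt{b_k}$. If $b_k>T_NMv$, we also have $E_k(h_z)\le(1-\lambda_0)\sqrt{b_k}$. By (P2), $f_0+h_z\in V$. Apply Lemma 3 with $(1-\eta)v$ in place of $v$. ∎

The last lemma concerns one block of (7), whose index we omit. Put $Y_t=(u_j(X_t))_{j\in\Pi}$, $\bar Y=N^{-1}\sum Y_t$, and
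$$\Theta=|\mathbf EY_1|^2,\quad R=\mathbf E\hat R,\quad \lambda=\frac\Theta{\Theta+R},\quad\hat\lambda=\frac{U^+}{U^++\hat R},\quad H=\frac1N\|\mathbf EY_1Y_1^\top\|_{\rm HS}.$$
The Hilbert–Schmidt norm of this matrix does not exceed its trace. This fact and Bessel's inequality give
$$H\le R,\qquad H^2\le N^{-2}\sum_{j\in\Pi}\|u_jf\|^2.\tag{18}$$

**Lemma 5.** *For every d.d. $f$,*
$$\big(\mathbf E|\hat\lambda\bar Y-\mathbf EY_1|^2\big)^{1/2}\le\sqrt{\lambda R}+C\big(H^2/R+\lambda H+\lambda\rho\big)^{1/2}.$$

*Proof.* We have $\mathbf E|\lambda\bar Y-\mathbf EY_1|^2\le(1-\lambda)^2\Theta+\lambda^2R=\lambda R$. Further, $|\bar Y|^2\le U^++\hat R$ and
$$(\hat\lambda-\lambda)(U^++\hat R)=(1-\lambda)(U^+-\Theta)-\lambda(\hat R-R).$$
Consequently,
$$(\hat\lambda-\lambda)^2|\bar Y|^2\le2\big[(1-\lambda)^2(U-\Theta)^2+\lambda^2(\hat R-R)^2\big]/\hat R.\tag{19}$$

If $S$ is a sum of independent variables $\xi_t\in[0,\rho]$, then
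$$\mathbf E(S+\rho)^{-1}\le(\mathbf ES\vee\rho)^{-1}.\tag{20}$$
To see this, sum the inequalities $\mathbf E\xi_t\,\mathbf E(S+\rho)^{-1}\le\mathbf E[\xi_t/(S-\xi_t+\rho)]\le\mathbf E[\xi_t/S]$, where $0/0=0$. From (20),
$$\mathbf E\big[(\hat R-R)^2/\hat R\big]=R^2\,\mathbf E\hat R^{-1}-R\le2\rho.$$

Divide the sample into three nearly equal groups. Split $U$ into six parts according to the groups containing $s$ and $t$. By Hoeffding's decomposition, each part has variance at most $C(\Theta H+H^2)$. Each part is also independent of one whole group. Bound $\hat R$ below by $\rho$ plus the contribution of that group, and apply (20). Since $|\mathbf EU-\Theta|=\Theta/N\le H$, we obtain
$$\mathbf E\big[(U-\Theta)^2/\hat R\big]\le C(\Theta H+H^2)/R.$$
Insert both estimates in (19) and use $(1-\lambda)\Theta=\lambda R$. ∎

**3.2. Proof of the main results.**

*Proof of Theorem 1.* (a) The series $\sum'f_{[k]}$ converges in $L_1(\sigma)$ uniformly on $V_b$. So $a_f$ is bounded and uniformly $L_2(\mu)$-continuous on $V_b$, and by (13) $e_j(f)\to a_f$ uniformly. Let $(V,a)$ be $(V_{g,b},a_g)$ or $(V_b,a^*)$, and let $v=a/N$. For every $\eta>0$ and large $N$,
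$$e_j(f)\le(1+\eta)a,\qquad f\in V,\ j\ge j_0(\eta).\tag{21}$$
By (16), the estimator $1+\sum\omega_j\hat c_ju_j$ has risk at most $(1+\eta)\Delta(v)+O(1/N)$. Since $N\Delta(v)\to\infty$, both upper bounds follow.

For the local lower bound, take $v=a_g/N$ and $T_N\to\infty$ with $T_NMv=o(\varepsilon_N)$. Put $f_0=(g)_n$, where $n=\max\{k:b_k>T_NMv\}$. Since $g\in V_b^\circ$, the function $g$ is continuous and positive, $f_0\to g$ uniformly, and (P2) holds. Also $\|f_0-g\|^2\le T_NMv$, so the set in Proposition 1 lies in $V_{g,b}$.

Choose a fixed polynomial $\phi$ divisible by $(1-x^2)^\ell$, with $a_g\phi^2<g$ and $\int\phi^2d\sigma>1-\eta$. Then (P1) holds. The expression in (P3) is $O(\sqrt{Mv}\,M^{\beta+1/2-r})$. It tends to zero for $r$ close to $\beta+\frac12$, because $Mv\le b_M\le CM^{-\zeta}$. Apply Proposition 1 and let $\eta\to0$.

Since $\Delta(v)/v$ decreases in $v$, the global lower bound follows once we know that $\sup_{g\in V_b^\circ}a_g=a^*$. The Bernstein–Durrmeyer operators $D_n$ for the Jacobi weight are positive. They multiply each $c_j$ by a number in $[0,1]$ which equals 1 for $j=0$, vanishes for $j>n$, and tends to 1 as $n\to\infty$ [1]. Therefore the polynomials $(1-\eta)D_nf+\eta$, $f\in V_b$, belong to $V_b^\circ$ and are dense in $V_b$.

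(b) We use Theorem 2, which is proved independently below. Let $M=M(1/N)$. Along a subsequence with $L\ge cM$ we have $LA_L/M\to\infty$. Along one with $L=o(M)$ we have $LA_L/N\ge cb_{L+1}$ and $b_{L+1}/b_M\to\infty$, while $b_M\ge M/N$. Hence $\delta(V_b)/\Delta(a_g/N)\to\infty$.

Put $\tau^2=\varepsilon_N/(4b_1)$. For $f\in V_b$, the mixture $(1-\tau)g+\tau f$ belongs to $V_{g,b}$, and a sample from it can be simulated from a sample from $f$. Randomization does not reduce a convex risk, so $\delta(V_{g,b})\ge\tau^2\delta(V_b)$. This proves (b). ∎

*Proof of Theorem 2.* By (13), the projection estimator of degree $L$ has risk at most $b_{L+1}+CLA_L/N\le CLA_L/N$.

For the lower bound, let
$$J_k=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^{2\ell}.$$
This polynomial has degree $\ell(k-1)$. It satisfies $J_k\ge c$ on $[0,\pi/k]$ and $J_k\le C(1+k\theta)^{-2\ell}$ on $[0,\pi]$. Fix a power of two $q\ge2\ell$ and a small $\epsilon<1/q$, and put
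$$F={\sum_{k\le\epsilon L}}'k\alpha_{qk}J_k^2,\qquad \phi=\cos^{2\ell}\tfrac\theta2\,{\sum_{k\le\epsilon L}}'\sqrt{k\alpha_{qk}}\;k^2\sin^2\tfrac\theta2\;J_k^2.$$
The $k$th term of $F$ has degree less than $qk$ and norm at most $C\sqrt{b_{qk}}$. By (3), $\|F\|\le C$ and $E_n(F)\le C\sqrt{b_n}$ for all $n$. Hence, for a small fixed $\tau>0$, the function $f_0=1+\tau(F-\int F\,d\mu)$ is a d.d. with $f_0\ge\tau F$ and $E_n(f_0)\le\frac12\sqrt{b_n}$.

The Cauchy–Schwarz inequality gives $\phi^2\le CF\cos^{4\ell}\frac\theta2$. The terms of $\phi$ are nonnegative, and the square of the $k$th has integral at least $c\alpha_{qk}$ over $[1/(2k),1/k]$. Therefore $\int\phi^2d\sigma\asymp A_L$. Take for $I$ the integers in $[L/4,L/2]$. If $\epsilon$ is small enough, then $\deg\phi<L/4$ and, by (12), $\|\phi u_j\|^2\asymp A_L$ for $j\in I$. Set $t_j=v=\tau'/N$. Then $\deg h_z\le L$ and
$$\mathbf E\|h_z\|^2\le C\tau'LA_L/N\le C\tau'b_L.$$

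It remains to check positivity. From $b_L\ge LA_L/N\ge cL^{\beta+1}\sqrt{b_L}/N$ we get $\sqrt{b_L}\ge cL^{\beta+1}/N$. Keeping in $F$ only the term with the largest $k\le\epsilon L\wedge\pi/\theta$, we find
$$f_0\ge cN^{-1}L^{2\beta+2}(1+L\theta)^{-\beta-1}.$$
Thus
$$|h_z|/f_0\le C\cos^{2\ell}\tfrac\theta2\;|Z|/\sqrt{f_0}\le C\sqrt N\,L^{-\beta-1}(1+L\sin\theta)^{(\beta+1)/2}|Z|.$$
By Lemma 4, the seminorm $\|h_z\|/\sqrt{b_L}+\sup|h_z|/f_0$ has mean at most $C\sqrt{\tau'}$. Choose the constant $\tau'$ so small that this mean is at most $\frac18$ and $\tau'\phi^2\le f_0/2$.

Let $G$ be the set where the seminorm is at most $\frac14$. Its probability is at least $\frac12$, and in its unit neighbourhood the seminorm is at most $\frac12$. There $f_0+h_z\in V_b$ and $f_0+h_z\ge Nv\phi^2$. Lemma 3 gives $\delta(V_b)\ge cLA_L/N$. ∎

*Proof of Theorem 3.* The upper bound is obtained in the proof of Theorem 4. For the lower bound let $v=a_N/N$. Then $M\asymp(N/\ln N)^{1/(2\beta+1)}$ and $a_N\sim\varkappa\ln M$. Put $\epsilon=1/\ln M$ and $\varkappa_0=\pi\varkappa/(2d)$. By (15),
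$$\varkappa_0^2E_k^2(S_1)\sim b_k,\qquad k\to\infty.\tag{22}$$

Fix a small $\eta>0$. Choose a polynomial $\Psi(y)=\sum_i\psi_iy^i$ with $0\le\Psi\le1$ on $[0,1]$, $\Psi(1)=0$, and
$$\Psi\le\eta/2\ \text{ on }[0,e^{-1+\eta}],\qquad\Psi\ge1-\eta\ \text{ on }[e^{-1+2\eta},e^{-\eta}].$$
A Bernstein polynomial of a suitable continuous function will do. Define
$$F=(1-\eta)\varkappa_0\sum_i\psi_iS_{1-i\epsilon},\qquad f_0=1+F-\int F\,d\mu.$$
With $s=\sin\frac\theta2$, the function $F$ equals $(1-\eta)\varkappa_0\Psi(s^\epsilon)/s$, plus its mirror image under $\theta\mapsto\pi-\theta$ if $d=2$. So $F\ge0$, and $\|F\|\to0$ by dominated convergence. Hence $f_0\ge F+\frac12$.

The exact formula in (15) gives $\partial_r\ln c_j(S_r)=\ln j+O(1)$, uniformly in $r\in[\frac12,1]$ and in positive multiples $j$ of $d$. Therefore, uniformly in $j\ge1$,
$$c_j(F)=(1-\eta)\varkappa_0\,c_j(S_1)\big(\Psi(j^{-\epsilon})+O(\epsilon)\big).$$
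Together with (22) and $\|F\|\to0$, this gives $E_k(f_0)\le(1-\eta/2)\sqrt{b_k}$ for all $k$, and $E_k(f_0)\le\eta\sqrt{b_k}$ for $k\ge M^{1-\eta}$. So (P2) holds with $T_N=\ln M$.

On the interval $M^{-1+2\eta}\le s\le M^{-\eta}$ we have $F\ge(1-\eta)^2\varkappa_0/s$. Let $\chi(\ln s)\in[0,1]$ be a smooth cutoff supported there. We take it equal to 1 except within unit distance of the ends in the variable $\ln s$, with each derivative of $\chi$ bounded uniformly in $N$. Put
$$\phi_0=(1-2\eta)\sqrt{\varkappa_0/(a_Ns)}\;\chi(\ln s),$$
adding the mirror image if $d=2$. Then
$$a_N\phi_0^2\le F,\qquad\int\phi_0^2\,d\sigma\to(1-2\eta)^2(1-3\eta).$$
The $n$th derivative of $\phi_0$ in $\theta$ is $O(M^{(1-2\eta)(n+1/2)})$. By Jackson's theorem there is a polynomial $\phi$ of degree at most $M^{1-\eta}$ with $\|\phi-\phi_0\|_\infty=O(M^{-2})$. It satisfies (P1).

Finally, $\sqrt v\,M^{\beta+1}\le\sqrt{QM}$. Take $r\in(\frac12,\beta+\frac12)$. On the support of $\phi_0$ we have $|\phi|/f_0\le C\sqrt{\sin\theta}$ and $M\sin\theta\ge M^{2\eta}$. There the expression in (P3) is at most $C(M\sin\theta)^{1/2-r}=o(1)$, and elsewhere it is $O(M^{-3/2})$. Apply Proposition 1 and let $\eta\to0$. ∎

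*Proof of Theorem 4.* For a block starting at $n$, put $x_n=(n/n_*)^{2\beta+1}$. By (8), (14) and (18),
$$\rho_\Pi\asymp\frac{|\Pi|}N(x_n+\tau_N),\qquad\frac{H_\Pi^2}{R_\Pi}\le C\,\frac{b_nx_n+N^{-1}\ln^2N}{x_n+\tau_N}.\tag{23}$$
The coefficients beyond the last block contribute at most $b_N$, which is negligible in all cases. We also use
$$\lambda_\Pi R_\Pi=\min_y\big[(1-y)^2\Theta_\Pi+y^2R_\Pi\big]\le\Theta_\Pi.\tag{24}$$

(a) Let $a$ be $a_g$, $a^*$ or $a_N$, according to the class considered. Put $v=a/N$, $M=M(v)$ and $\Delta=\Delta(v)\asymp b_M$. Then $M/n_*\le C(\ln N)^{-1/(2\beta+1)}$. At most $C/\tau_N$ blocks start in any interval $[k,2k)$. So (23) gives
$$\sum_\Pi H_\Pi^2/R_\Pi\le C\tau_N^{-2}\big(b_{n_*}+N^{-1}\ln^3N\big)=o(\Delta).\tag{25}$$

Fix an integer $K$. For the blocks with $n_\Pi\le KM$ we have $\sum\rho_\Pi=o(M/N)$ and $\max|\Pi|=o(M)$. Inequality (21) holds for their indices; when $\nu=\beta$ this follows from Lemma 2. Take $y=\omega_{n_\Pi}$ in (24) for these blocks and $y=0$ for the others. Since $\omega_j$ is nonincreasing,
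$$\sum_{n_\Pi\le KM}|\Pi|\,\omega_{n_\Pi}^2\le\sum_j\omega_j^2+o(M).$$
Now (16) yields
$$\sum_\Pi\lambda_\Pi R_\Pi\le(1+o(1))\Delta+b_{KM},\qquad\sum_\Pi\lambda_\Pi\rho_\Pi\le o(\Delta)+b_{KM}.$$
The terms $b_{KM}\le CK^{-2\nu}\Delta$ can be dropped, because $K$ is arbitrary. By (25) and the Cauchy–Schwarz inequality, $\sum\lambda_\Pi H_\Pi=o(\Delta)$. Lemma 5 and Minkowski's inequality show that the risk of $f^*$ is at most $(1+o(1))\Delta$, uniformly on the class. This matches the lower bounds in Theorems 1 and 3.

(b) Here $L\asymp N^{1/(\nu+\beta+1)}$, $n_*=o(L)$, and
$$\delta(V_b)\asymp b_L\asymp LA_L/N\asymp L^{2\beta+2}/N^2.\tag{26}$$
By Lemma 5 and (18), the risk of any block is at most $CR_\Pi$. By (13), (23) and (26), these bounds sum to $O(b_L)$ over $n_\Pi\le L$. By Lemma 5, (23) and (24), a block starting at $n>L$ has risk at most $C(b_n+N^{-1}\ln^2N)$. The starting points of such blocks double, so their total risk is also $O(b_L)$. ∎

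*Proof of Theorem 5.* We show that an estimator which is asymptotically minimax on $V_b$ and good on $V_{Tb}$ could be improved uniformly on $V_b$. The change of measure below is in the spirit of [3]. The constants do not depend on $T$ unless this is stated.

Put $r_N=\delta(V_b)$. Choose $n\asymp L$ with $b_{n+1}\le r_N/4$, and let $\tilde f$ be the projection estimator of degree $n$. Define
$$\Phi=\sum_{j=1}^nu_j^2\Big/\Big\|\sum_{j=1}^nu_j^2\Big\|_\infty.$$
The denominator is of order $n^{2\beta+2}\asymp N^2r_N$, and $n^{\nu+\beta+1}\asymp N$. By (10), $\Phi\le C(1+n\sin\theta)^{-2\beta-1}$ and $\Phi w\le Cn^{-2\beta-1}$. These bounds, (13) and (14) give, for a small fixed $\epsilon>0$ and all $f\in V_b$,
$$\int\Phi^{2-2\epsilon}d\mu\le\frac C{N^2r_N},\qquad\int\Phi f\,d\mu\le\frac CN,\qquad\int\Phi f^2d\mu\le Cb_n.\tag{27}$$
The risk of $\tilde f$ at $f$ is at most $r_N/4+Cr_NN\int\Phi f\,d\mu\le Cr_N$. Call $f\in V_b$ *heavy* if this risk exceeds $r_N/2$. For a heavy $f$ we have $N\int\Phi f\,d\mu\ge c$.

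Estimating each $f_{[k]}$ either by (11) or by the first inequality in (27), we get
$$N\int_{\Phi<y}\Phi f\,d\mu\le o(1)+C{\sum_k}'\min\big\{(k/n)^{\beta-\nu},\ y^\epsilon(k/n)^{-\nu}\big\}.$$
The sum tends to zero as $y\to0$, uniformly in $n$. Hence
$$N\int\Phi^2f\,d\mu\ge c\qquad\text{for all heavy }f.\tag{28}$$

For a heavy $f$ and a fixed $t\ge1$ put
$$f^t=\frac{(1+t\Phi)f}{1+t\int\Phi f\,d\mu}.$$
We have $E_k(\Phi f)\le C\sqrt{b_k}$ for all $k$. For $k\le4n$ this follows from (27). For $k>4n$ it follows from $E_k(\Phi f)\le E_{k-2n}(f)$, since $0\le\Phi\le1$ and $\deg\Phi=2n$. Thus $f^t\in V_{Tb}$ if $t=c'\sqrt T$, where $c'$ is a small constant and $T$ is large. By (27) and (28), for $T\ge T_0$ and every $f'\in V_b$,
$$\|f^t-f'\|\ge\frac1{\|\Phi\|}\int\Phi(f^t-f')\,d\mu\ge c''t\sqrt{r_N}.$$

Suppose that $\delta(\hat f,V_{Tb})\le(c''t)^2r_N/8$ along a subsequence. By Markov's inequality, the event
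$$\mathcal E=\{\operatorname{dist}(\hat f,V_b)\ge c''t\sqrt{r_N}/2\}$$
has probability at least $\frac12$ under $f^t$. By (27), $\int(f^t)^2/f\,d\mu\le1+Ct^2/N$. The Cauchy–Schwarz inequality then gives $\mathbf P_f(\mathcal E)\ge\frac14e^{-Ct^2}$ for every heavy $f$.

Let $\bar f$ be the projection of $\hat f$ onto the closed convex set $V_b$. For $f\in V_b$,
$$\|\bar f-f\|^2\le\|\hat f-f\|^2-\operatorname{dist}^2(\hat f,V_b).$$
So $\bar f$ has risk at most $(1+o(1))r_N$ on $V_b$, and at most $(1-\xi+o(1))r_N$ at heavy densities, where $\xi=\xi(T)>0$.

Consider the estimator $(1-\eta)\bar f+\eta\tilde f$. By convexity, its risk divided by $r_N$ is at most $(1-\eta)(1-\xi)+C\eta+o(1)$ at heavy densities, and at most $1-\eta/2+o(1)$ at all others. For a small fixed $\eta$ both bounds are below 1, which contradicts the definition of $r_N$. Hence $\delta(\hat f,V_{Tb})\ge cTr_N$ for all large $N$.

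On the other hand, (13) shows that the projection estimator of degree $m$ has risk at most $Tb_{m+1}+C\sqrt T\,mA_m/N$ on $V_{Tb}$. Taking $m\asymp T^{1/(2\nu+2\beta+2)}L$ gives
$$\delta(V_{Tb})\le CT^{(\beta+1)/(\nu+\beta+1)}r_N.$$
The ratio of the last two bounds proves the theorem. ∎
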